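\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Extended Primitive BCH Codes Have Nearly the Largest Dimension Among Alternant Codes of Their Length and Designed Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the largest dimension of a $q$-ary alternant code of length $n$ and designed distance $r+1$ when the extension field, the support, and the multipliers are all free. The redundancy of every such code is shown to be at least the measure of an explicit union of intervals. For $n=q^m$, it follows that no alternant code exceeds the dimension of the extended narrow-sense BCH code by $3r/4$ or more. The ratio of the two dimensions is bounded when $r/n$ is at most a constant less than $1-1/q$, and the BCH code is exactly optimal when $r\equiv 1\pmod q$ and $mr^2\le n$. For fixed $q$ and arbitrary lengths, the least redundancy is $(1+o(1))(r-\lceil r/q\rceil)\log_q n$ when $2\le r=o(n/\log n)$. At a fixed rate $R$, one has $r\le(\frac{q}{q-1}+o(1))\,n\ln(1/R)/\log_q n$, and this is attained at the lengths $q^m$.
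\end{abstract}

\begin{IEEEkeywords}
alternant codes, BCH codes, Goppa codes, generalized Reed-Solomon codes, subfield subcodes, designed distance, true dimension
\end{IEEEkeywords}

\section{Introduction}

Alternant codes are the subfield subcodes of generalized Reed-Solomon (GRS) codes \cite{helgert,delsarte}. They include the Bose-Chaudhuri-Hocquenghem (BCH) codes used in communication and storage, and the Goppa codes used in the McEliece cryptosystem. Their practical value comes from the decoder of the parent GRS code. If that code has $r$ parity checks, then $\lfloor r/2\rfloor$ errors can be corrected efficiently. Recently, Tang, Han, Pei, and Chen \cite{tang} gave one fast decoder, in characteristic two, for every choice of support and multipliers. Their complexity analysis assumes that the support fills more than half of the field, on the ground that a shorter code could be built over a smaller field.

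This leads to the following question. Such a decoder guarantees the same radius for all alternant codes with the same $r$. How much dimension can be gained by choosing the support and the multipliers well, and can a field much larger than the length help? The usual estimate $k\ge n-mr$ for a code defined over $GF(q^m)$ does not decide this. It is only a lower bound, and it becomes empty when $m$ is large.

Earlier work on the true dimension has mostly treated particular families. The dimension of primitive BCH codes was determined by Mann \cite{mann} and Berlekamp \cite{berl67}. Lin and Weldon \cite{linweldon} showed that these codes are asymptotically bad, and Berlekamp \cite{berl72} showed that the binary ones of rate $R$ have distance asymptotic to $2n\ln(1/R)/\log_2 n$. Improved lower bounds on the dimension of subfield subcodes and of special Goppa codes appear in \cite{sugiyama,stichtenoth,veron,bezzateev,cot}. Van der Vlugt \cite{vlugt} used the Weil bound to find the exact dimension of certain binary Goppa codes. That method needs a nearly full support and a degree below about $\sqrt n$. The classical fact that alternant codes meet the Gilbert-Varshamov bound \cite[Ch.~12]{ms}, like recent work such as \cite{chen}, concerns the true minimum distance, which may be far larger than the designed one. Finally, the sphere-packing bound applies to every code, but for fixed $q$ it only forces a redundancy of about $(r/2)\log_q(n/r)$. At $r\approx n/\log n$ this is $o(n)$, whereas the redundancy of the BCH code is linear in $n$.

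In this paper, we show that very little can be gained. Let $K_q(n,r)$ be the largest dimension of a $q$-ary alternant code of length $n$ and designed distance $r+1$, over all extension fields, supports, and multipliers. Let $B_q(m,r)$ be the dimension of the extended narrow-sense BCH code of length $q^m$ with that designed distance. Our contributions are the following.
\begin{enumerate}
\item For all $q$, $n$, and $r$, we bound $n-K_q(n,r)$ from below by the measure of an explicit union of intervals (Theorem~\ref{thm:main}).
\item For $n=q^m$ and every $r$, we prove (Theorem~\ref{thm:add})
\[
B_q(m,r)\le K_q(n,r)<B_q(m,r)+\frac{q+1}{4(q-1)}\,r .
\]
The left inequality is an equality if $r\equiv1\pmod q$ and $mr^2\le n$ (Theorem~\ref{thm:exact}). If $r/n$ is at most a constant less than $1-1/q$, then also $K_q(n,r)=O(B_q(m,r))$ (Theorem~\ref{thm:mult}).
\item For fixed $q$ and all lengths, we determine the least redundancy asymptotically when $2\le r=o(n/\log n)$ (Theorem~\ref{thm:high}). At a fixed rate, we show that Berlekamp's formula, with its leading constant, bounds the designed distance of every binary alternant code, and we give its $q$-ary form (Theorem~\ref{thm:rate}).
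\end{enumerate}

The proof filters polynomials with codeword coefficients by their order of vanishing at the support. This filtration is an elementary relative of the canonical filtration of a Frobenius pull-back \cite{jrxy}, and the auxiliary polynomials in Lemma~\ref{lem:step} have the shape used in Stepanov's method \cite{bombieri}. No result from these two works is needed.

Section~\ref{sec:pre} fixes the notation and recalls the dimension of BCH codes. Section~\ref{sec:layers} introduces the layers of an alternant code, and Section~\ref{sec:bound} derives the general bound from them. Section~\ref{sec:bch} compares this bound with BCH codes. Section~\ref{sec:goppa} gives numerical examples for Goppa codes, and Section~\ref{sec:conc} lists some open issues.

\section{Preliminary}\label{sec:pre}

Throughout, $q$ is a prime power, $n\ge2$, and $1\le r\le n$. We write
\[
t=r-\lceil r/q\rceil
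\]
for the number of integers in $[0,r)$ that are not divisible by $q$. Thus $t=\lfloor r/2\rfloor$ for $q=2$, and $t\ge r/3$ whenever $r\ge 2$. The Lebesgue measure is denoted by $\mu$. In asymptotic statements, $q$ is fixed.

\subsection{Generalized Reed-Solomon Codes and Alternant Codes}

Let $\F$ be any finite extension of $GF(q)$, and let $\Rg=\F^n$ be the ring with componentwise operations. A \emph{support} is a vector $\ba=(\alpha_0,\dots,\alpha_{n-1})\in\Rg$ with distinct components. A \emph{multiplier} is a vector in $\Rg$ with nonzero components. For a multiplier $\bv$ and $0\le w\le n$, the code
\[
GRS_w(\ba,\bv)=\{\bv f(\ba)\mid f\in\F[x],\ \deg f<w\}
\]
has dimension $w$. Its dual is $GRS_{n-w}(\ba,\bv')$ for some multiplier $\bv'$ \cite[Ch.~10]{ms}.

The alternant code of \emph{order} $r$ with support $\ba$ and multiplier $\by$ consists of all $\bu\in GF(q)^n$ such that
\begin{equation}\label{eq:checks}
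\sum_{i=0}^{n-1}u_iy_i\alpha_i^l=0,\qquad 0\le l<r,
\end{equation}
where $0^0=1$. Its designed distance is $r+1$. The number $K_q(n,r)$ is the maximum of its dimension over all $\F$, $\ba$, and $\by$.

Shortening an alternant code preserves the order and does not increase the redundancy. Hence
\begin{equation}\label{eq:short}
n-K_q(n,r)\ge n'-K_q(n',r)\qquad\text{for } r\le n'\le n.
\end{equation}
Next, suppose that $\F=GF(q^m)$ and $\by=(1,\dots,1)$. The check with exponent $ql$ in \eqref{eq:checks} is then the $q$th power of the check with exponent $l$. The exponent $0$ gives one equation over $GF(q)$, and each of the $t$ exponents not divisible by $q$ gives $m$ equations. So the redundancy is at most $1+mt$. In particular,
\begin{equation}\label{eq:upper}
n-K_q(n,r)\le 1+t\lceil\log_q n\rceil .
\end{equation}

\subsection{Extended Primitive BCH Codes}\label{sec:prebch}

Let $n=q^m$. The extended narrow-sense BCH code is the alternant code whose support lists all of $GF(q^m)$ and whose multiplier is $(1,\dots,1)$. Its dimension $B_q(m,r)$ is at most $K_q(n,r)$ by definition.

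We identify an integer $0\le a<n$ with its word of $m$ digits in base $q$, the most significant digit first. For $N=q^i$ with $0\le i<m$, moving the first $i$ digits to the end gives the cyclic shift
\begin{equation}\label{eq:shift}
a^{(N)}=bN+c,\qquad\text{where } a=c\,\frac nN+b,\quad 0\le c<N,\quad 0\le b<\frac nN .
\end{equation}
Call $a$ \emph{$r$-admissible} if all its cyclic shifts are at least $r$. The monomials $x^a$, $0\le a<n$, form a basis of the functions on $GF(q^m)$, and taking the $q$th power shifts the exponent cyclically. This gives the standard formula (see \cite{mann,berl67} and \cite[Ch.~9]{ms})
\begin{equation}\label{eq:bchdim}
B_q(m,r)=\#\{a\mid 0\le a<q^m,\ a\text{ is $r$-admissible}\}.
\end{equation}

\section{Layers of an Alternant Code}\label{sec:layers}

In this section, we attach to an alternant code a family of codes over $\F$, which we call its layers. We show that their average dimension is the dimension of the code, and then give two ways of placing a layer inside a GRS code.

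Fix an alternant code of order $r$ and dimension $k$, with support $\ba$ and multiplier $\by$. Let $V\subseteq\Rg$ be its span over $\F$. Then $\dim_{\F}V=k$, and $V$ is orthogonal to $GRS_r(\ba,\by)$. The map $\bu\mapsto\bu^q$ is an automorphism of the ring $\Rg$. Since $V$ has a basis in $GF(q)^n$, we have
\begin{equation}\label{eq:frob}
\bu\in V\iff \bu^q\in V .
\end{equation}

Let $V[x]\subseteq\Rg[x]$ be the set of polynomials with all coefficients in $V$. An element of $\Rg[x]$ can also be read as an $n$-tuple of polynomials over $\F$. For example, the $i$th component of $x-\ba$ is $x-\alpha_i$. For $N\in\{1,q,q^2,\dots\}$ and $0\le c<N$, define the \emph{layer}
\begin{equation}\label{eq:layer}
V_{N,c}=\{Q(\ba)\mid Q\in\Rg[x],\ \deg Q\le c,\ (x-\ba)^{N-1-c}Q\in V[x]\}.
\end{equation}
It is an $\F$-subspace of $\Rg$, and $V_{1,0}=V$.

\begin{lemma}\label{lem:sum}
For every power $N$ of $q$, we have $\sum_{c=0}^{N-1}\dim V_{N,c}=Nk$.
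\end{lemma}
\begin{IEEEproof}
For $-1\le c<N$, let $\mathcal F_c$ be the space of polynomials in $V[x]$ that have degree less than $N$ and are divisible by $(x-\ba)^{N-1-c}$ in $\Rg[x]$. Then $\mathcal F_{-1}=0$ and $\dim\mathcal F_{N-1}=Nk$. For $c\ge0$, each $F\in\mathcal F_c$ equals $(x-\ba)^{N-1-c}Q$ for a unique $Q$, and $\deg Q\le c$. The linear map $F\mapsto Q(\ba)$ has image $V_{N,c}$. Its kernel is $\mathcal F_{c-1}$, because $Q(\ba)=0$ if and only if $x-\ba$ divides $Q$. Summing over $c$ gives the claim.
\end{IEEEproof}

Let $\rho(N,c)$ be the largest $\rho\in\{0,1,\dots,n\}$ such that $V_{N,c}\subseteq GRS_{n-\rho}(\ba,\bv)$ for some multiplier $\bv$. By Lemma~\ref{lem:sum},
\begin{equation}\label{eq:avg}
\frac1N\sum_{c=0}^{N-1}\rho(N,c)\le n-k .
\end{equation}

The first lower bound on $\rho(N,c)$ comes from the parity checks. Since $N$ is a power of the characteristic,
\begin{equation}\label{eq:kernel}
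(x-\ba)^{N-1}=\frac{x^N-\ba^N}{x-\ba}=\sum_{j=0}^{N-1}\ba^jx^{N-1-j}.
\end{equation}
This is the kernel of the generalized syndrome of \cite{araki,tang} for the choice $T(x)=x^N$.

\begin{lemma}\label{lem:direct}
If $0\le c<\min(r,N)$, then $\rho(N,c)\ge\min(n,\,r+N-1-2c)$.
\end{lemma}
\begin{IEEEproof}
Let $F=(x-\ba)^{N-1-c}Q\in V[x]$ with $\deg Q\le c$. For $0\le j\le N-1-c$ and $0\le l\le r-1-c$, put
\[
G=\by\ba^l x^j(x-\ba)^c .
\]
All coefficients of $G$ lie in $GRS_r(\ba,\by)$, which is orthogonal to $V$. Therefore the components of every coefficient of $FG$ sum to zero. On the other hand,
\[
FG=\by\ba^l\,(x-\ba)^{N-1}\,x^jQ,\qquad \deg(x^jQ)\le N-1 .
\]
By \eqref{eq:kernel}, the coefficient of $x^{N-1}$ in $FG$ is $\by\ba^{l+j}Q(\ba)$. Hence $Q(\ba)$ is orthogonal to $\by\ba^{l+j}$. The exponent $l+j$ takes every value from $0$ to $r+N-2-2c$. So $V_{N,c}$ lies in the dual of $GRS_{\rho}(\ba,\by)$ with $\rho=\min(n,r+N-1-2c)$, and this dual is a GRS code of dimension $n-\rho$.
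\end{IEEEproof}

The second bound carries information from $N$ to $qN$. This is where we use the fact that the code is defined over $GF(q)$.

\begin{lemma}\label{lem:step}
If $0\le c<N$ and $0\le b<q$, then
\[
\rho(qN,qc+b)\ge\min\bigl(n,\ q\rho(N,c)-bn\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Put $w=n-\rho(N,c)$, and choose a multiplier $\bv$ with $V_{N,c}\subseteq GRS_w(\ba,\bv)$. Put $e=N-1-c$ and $s=q-1-b$, so that $qN-1-(qc+b)=qe+s$. An element of $V_{qN,qc+b}$ has the form $Q(\ba)$, where
\[
F=(x-\ba)^{qe+s}Q\in V[x],\qquad \deg Q\le qc+b .
\]
The polynomial $(x-\ba)^sQ$ has degree at most $qc+q-1$. Sorting its terms by their exponents modulo $q$, and taking $q$th roots of the coefficients, we can write
\begin{equation}\label{eq:split}
(x-\ba)^sQ=\sum_{j=0}^{q-1}x^jP_j^{\,q},\qquad P_j\in\Rg[x],\quad \deg P_j\le c .
\end{equation}
Then $F=\sum_j x^j\bigl((x-\ba)^eP_j\bigr)^q$, and different $j$ contribute different exponents of $x$. Thus the $q$th power of each coefficient of $(x-\ba)^eP_j$ is a coefficient of $F$. By \eqref{eq:frob}, we get $(x-\ba)^eP_j\in V[x]$, so $P_j(\ba)\in V_{N,c}$. Consequently, $P_j(\ba)=\bv f_j(\ba)$ for some $f_j\in\F[x]$ with $\deg f_j<w$.

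Consider the scalar polynomial
\[
f(x)=\sum_{j=0}^{q-1}x^jf_j(x)^q\in\F[x],\qquad \deg f<qw .
\]
We have $P_j\equiv\bv f_j \pmod{x-\ba}$. Raising this to the $q$th power and using \eqref{eq:split} gives
\begin{equation}\label{eq:cong}
(x-\ba)^sQ\equiv\bv^qf\pmod{(x-\ba)^q}.
\end{equation}
Since $s<q$, the $i$th component of \eqref{eq:cong} shows that $(x-\alpha_i)^s$ divides $f$. The $\alpha_i$ are distinct, so
\[
f=\Pi^sg,\qquad \Pi(x)=\prod_{i=0}^{n-1}(x-\alpha_i),\qquad \deg g<qw-sn,
\]
where $g=0$ if $qw-sn\le0$. Divide the $i$th component of \eqref{eq:cong} by $(x-\alpha_i)^s$ and evaluate at $\alpha_i$. This yields
\[
Q(\ba)=\bv^q\,\Pi'(\ba)^s\,g(\ba).
\]
The vector $\bv^q\Pi'(\ba)^s$ is a multiplier, and it does not depend on $Q$. Finally, $n-(qw-sn)=q\rho(N,c)-bn$, which proves the claim.
\end{IEEEproof}

\section{Proposed Dimension Bound}\label{sec:bound}

We now combine the three lemmas. For $N\in\{1,q,q^2,\dots\}$ and $0\le c<\min(r,N)$, define the real interval
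\begin{equation}\label{eq:I}
I_{N,c}=\left[\frac{cn}{N},\ \frac{cn+\min(n,\,r+N-1-2c)}{N}\right)\subseteq[0,n).
\end{equation}
Let $E_q(n,r)$ be the union of all these intervals.

\begin{theorem}\label{thm:main}
For every prime power $q$ and all $1\le r\le n$,
\[
K_q(n,r)\le n-\mu(E_q(n,r)).
\]
\end{theorem}
\begin{IEEEproof}
Take an alternant code of order $r$ and dimension $k$. For each power $N$ of $q$, put
\[
S_N=\bigcup_{c=0}^{N-1}\left[\frac{cn}{N},\ \frac{cn+\rho(N,c)}{N}\right).
\]
By \eqref{eq:avg}, $\mu(S_N)\le n-k$. By Lemma~\ref{lem:direct}, $I_{N,c}\subseteq S_N$.

We claim that $S_N\subseteq S_{qN}$. Let $\xi\in S_N$, so that $0\le N\xi-cn<\rho(N,c)\le n$ for some $c$. Write $\lfloor qN\xi/n\rfloor=qc+b$, where $0\le b<q$. The nonnegative number $qN\xi-(qc+b)n$ is less than $n$ and less than $q\rho(N,c)-bn$. By Lemma~\ref{lem:step}, it is less than $\rho(qN,qc+b)$. Hence $\xi\in S_{qN}$.

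Thus $E_q(n,r)$ is contained in an increasing union of sets of measure at most $n-k$.
\end{IEEEproof}

The set $E_q(n,r)$ does not involve the extension field. If $N\le n-r+1$, the intervals of level $N$ have total length exactly $r$. So each of about $\log_q n$ levels contributes $r$, and it remains to account for the overlaps between levels.

\section{Comparison with BCH Codes}\label{sec:bch}

This section shows that the intervals \eqref{eq:I} overlap in almost the same way as the cyclic shifts in \eqref{eq:bchdim}.

\subsection{The Additive Gap}

\begin{theorem}\label{thm:add}
For $n=q^m$ and $1\le r\le n$,
\[
B_q(m,r)\le K_q(n,r)<B_q(m,r)+\frac{q+1}{4(q-1)}\,r\le B_q(m,r)+\frac{3r}{4}.
\]
\end{theorem}
\begin{IEEEproof}
Only the middle inequality needs a proof. By \eqref{eq:shift}, $a^{(N)}<r$ if and only if $c<r$ and $b<\lambda_{N,c}$, where $\lambda_{N,c}=\lceil (r-c)/N\rceil\le n/N$. Hence the union of the cells $[a,a+1)$ over the integers $a$ that are not $r$-admissible is the union of the intervals
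\[
J_{N,c}=\left[\frac{cn}{N},\ \frac{cn}{N}+\lambda_{N,c}\right),\qquad N<n,\quad 0\le c<\min(r,N).
\]
This union has measure $n-B_q(m,r)$. By Theorem~\ref{thm:main},
\begin{equation}\label{eq:def}
K_q(n,r)-B_q(m,r)\le\sum_{N,c}\mu(J_{N,c}\setminus I_{N,c})=\sum_{N,c}\frac{\max(0,\Delta_{N,c})}{N},
\end{equation}
where $\Delta_{N,c}=N\lambda_{N,c}-(r+N-1-2c)$. The minimum with $n$ in \eqref{eq:I} has no effect here, since $N\lambda_{N,c}\le n$.

Fix $N$, and let $s$ be the remainder of $r$ modulo $N$. Then
\[
\Delta_{N,c}=\begin{cases}2c+1-s,& c<s,\\ 2(c-s)+1-(N-s),& c\ge s.\end{cases}
\]
For every integer $u\ge0$, we have $\sum_{j=0}^{u-1}\max(0,2j+1-u)=\lfloor u^2/4\rfloor$. If $N\le r$, level $N$ therefore contributes at most $(s^2+(N-s)^2)/(4N)\le N/4$ to \eqref{eq:def}. If $N>r$, then $s=r$ and only the first case occurs, so it contributes at most $r^2/(4N)$.

Let $zr$ be the largest power of $q$ not exceeding $r$, so that $1/q<z\le1$. Summing the two geometric series, we find that \eqref{eq:def} is less than
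\[
\frac{r}{4}\cdot\frac{q}{q-1}\left(z+\frac1{qz}\right).
\]
The function $z+1/(qz)$ is convex and equals $1+1/q$ at both $z=1/q$ and $z=1$. The claim follows.
\end{IEEEproof}

\subsection{Exact Optimality}

For small orders congruent to $1$ modulo $q$, the gap disappears.

\begin{theorem}\label{thm:exact}
Let $n=q^m$, $r\equiv1\pmod q$, and $mr^2\le n$. Then
\[
K_q(n,r)=B_q(m,r)=n-1-mt .
\]
\end{theorem}
\begin{IEEEproof}
We know that $n-B_q(m,r)\le 1+mt$. Since dimensions are integers, it suffices to prove $\mu(E_q(n,r))>mt$. For $r=1$, this follows from $I_{1,0}=[0,1)$. Assume $r>1$. Then $m\ge2$, so $2r^2\le n$. Also, $t=(1-1/q)(r-1)$.

Call $I_{N,c}$ \emph{reduced} if $q\le N<n$ and $q\nmid c$. The left endpoints of the reduced intervals are distinct positive multiples of $q$. Since $r+N\le n$, such an interval has length $(r+N-1-2c)/N<1+r/N$. If $N<r$, there are $(1-1/q)N$ values of $c$, with mean $N/2$. If $N>r$, there are $t$ values of $c$, with mean $(r-1)/2$. In both cases, the reduced intervals of level $N$ have total length $t$.

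Discard the reduced intervals whose left endpoints are less than $r$. There are at most $(r-1)/q=r-1-t$ of them, and at most $rN/n$ of them have level $N$. Their total length is at most
\[
r-1-t+(m-1)\frac{r^2}{n}<r-t .
\]

The remaining reduced intervals do not meet $I_{1,0}=[0,r)$. We show that they are pairwise disjoint. Suppose that $I_{N,c}$ contains the left endpoint of another one, $I_{N',c'}$. The distance $d$ between the two left endpoints is a positive multiple of $n/\max(N,N')\ge2$, and $d<1+r/N$. Hence
\[
\frac rN>d-1\ge\frac d2\ge\frac{n}{2\max(N,N')} .
\]
If $N'\le N$, this gives $r>n/2$, which is false. If $N'>N$, it gives $N'/N>n/(2r)\ge r$. Since $c'/N'>c/N\ge 1/N$, we then get $c'>r$, which is also false.

Therefore $\mu(E_q(n,r))>r+(m-1)t-(r-t)=mt$.
\end{IEEEproof}

The congruence cannot be dropped. Let $q=2$, $t\ge2$, and $m(2t+1)^2\le 2^m$. Then $B_2(m,2t)=B_2(m,2t+1)=2^m-1-mt$. However, a binary Goppa code with full support and an irreducible Goppa polynomial of degree $t$ has order $2t$ and dimension at least $2^m-mt$.

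\subsection{The Multiplicative Gap}

When $r$ is proportional to $n$, the BCH dimension is $o(n)$ and the error term of Theorem~\ref{thm:add} dominates. The next theorem covers this range. It applies to every length.

\begin{theorem}\label{thm:mult}
Let $m$, $r'$, and $\ell$ be positive integers, and put $n'=q^m$. If $n'\le n$ and
\[
\frac{r'}{n'}\le\min\left(\frac rn,\ 1-\frac1q-\frac1{q^{\ell}}\right),
\]
then
\[
\frac{K_q(n,r)}{n}\le 2\ell\,\frac{B_q(m,r')}{n'} .
\]
In particular, $K_q(q^m,r)\le 2\ell B_q(m,r)$ whenever $r\le(1-q^{-1}-q^{-\ell})q^m$.
\end{theorem}
\begin{IEEEproof}
Rescale $[0,n)$ and the intervals $I_{N,c}$ by the factor $n'/n$. Call an integer $0\le a<n'$ \emph{exposed} if no rescaled interval contains $[a,a+1)$. By Theorem~\ref{thm:main}, it suffices to show that at most $2\ell B_q(m,r')$ integers are exposed.

We use the notation \eqref{eq:shift} with $n'$ in place of $n$. Every exposed $a$ satisfies
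\begin{equation}\label{eq:exposed}
a^{(N)}+N\ge r'\qquad\text{for } N=1,q,\dots,q^{m-1}.
\end{equation}
Indeed, suppose that $(b+1)N+c<r'$. Then $c<\min(r,N)$, and
\[
\frac{n'}{n}(r+N-1-2c)\ge\frac{n'}{n}(r-c)\ge r'-c .
\]
Also $n'\ge r'-c$. So the rescaled $I_{N,c}$ starts at $cn'/N$ and has length at least $(r'-c)/N>b+1$. It then contains $[a,a+1)$, which proves \eqref{eq:exposed}.

Let $a$ be exposed, and suppose that its word ends in exactly $j$ digits $q-1$. We build a new word $a^*$ in two steps. First, if $j<m$, increase by one the digit just before these $j$ digits. Second, mark $\lfloor j/\ell\rfloor$ consecutive blocks of length $\ell$ among the last $j$ positions, and in any subset of the blocks change the first digit to $q-2$. This gives $2^{\lfloor j/\ell\rfloor}$ words $a^*$.

Each $a^*$ is $r'$-admissible. A cyclic shift that starts in the first $m-j$ positions has the same $c$ as for $a$, and a larger $b$. Its value is thus at least $a^{(N)}+N\ge r'$. A shift that starts in the last $j$ positions begins either with $q-1$, or with $q-2$ followed by $\ell-1$ digits $q-1$. Its value is at least $(1-q^{-1}-q^{-\ell})n'\ge r'$.

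For fixed $j$, the word $a^*$ determines $a$. By \eqref{eq:bchdim}, at most $2^{-\lfloor j/\ell\rfloor}B_q(m,r')$ exposed integers have this value of $j$. The result follows from $\sum_{j\ge0}2^{-\lfloor j/\ell\rfloor}=2\ell$.
\end{IEEEproof}

For example, let $q=2$, $n\ge4$, and $r\ge n/4$. Take $m=\lfloor\log_2n\rfloor$, $r'=2^{m-2}$, and $\ell=2$. The $r'$-admissible words are those without two cyclically adjacent zeros, and they are counted by the Lucas number $L_m$. Hence every binary alternant code of order at least $n/4$ has dimension less than
\[
8L_m=O(n^{\gamma}),\qquad \gamma=\log_2\frac{1+\sqrt5}{2}\approx0.694,
\]
and BCH codes show that the exponent is the best possible. When $r/n$ is at least a constant greater than $1-1/q$, the Plotkin bound already gives $K_q(n,r)=O(1)$.

\subsection{High Rates}

\begin{theorem}\label{thm:high}
For fixed $q$ and $2\le r\le n/q$,
\[
n-K_q(n,r)=t\log_qn+O\!\left(r+\frac{r^2\log^2n}{n}\right).
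\]
In particular, $n-K_q(n,r)=(1+o(1))\,t\log_qn$ if $n\to\infty$ and $2\le r=o(n/\log n)$.
\end{theorem}
\begin{IEEEproof}
The upper bound is \eqref{eq:upper}. For the lower bound, let $m=\lfloor\log_qn\rfloor$ and $n'=q^m$, so that $n'>n/q\ge r$. By \eqref{eq:short} and Theorem~\ref{thm:add},
\[
n-K_q(n,r)\ge n'-B_q(m,r)-r .
\]
Let $D$ be the set of the $t$ integers in $[0,r)$ that are not divisible by $q$, viewed as words of length $m$. No element of the $m$ cyclic shifts of $D$ is $r$-admissible. Suppose that $1<N<n'$ and that both $a=cn'/N+b$ and $a^{(N)}=bN+c$ lie in $D$. Then neither $b$ nor $c$ is divisible by $q$, so
\[
1\le b<\frac rN,\qquad 1\le c<\frac{rN}{n'} .
\]
Thus any two of the $m$ shifts of $D$ share at most $r^2/n'$ elements. By inclusion-exclusion, $n'-B_q(m,r)\ge mt-\binom m2r^2/n'$. This proves the first claim, and the second follows from $t\ge r/3$.
\end{IEEEproof}

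The code in \eqref{eq:upper} is defined over the smallest extension field that has $n$ elements. So for $2\le r=o(n/\log n)$, a larger field cannot improve the leading term of the redundancy.

\subsection{Constant Rates}

\begin{lemma}\label{lem:decay}
Let $J\ge0$ be an integer with $q^J\le r$, and put $\eta=(r-q^J+1)/n$. Then
\[
K_q(n,r)\le n\left(1-\frac{q-1}{q}\,\eta\right)^{J}.
\]
\end{lemma}
\begin{IEEEproof}
If $N\le q^J$ and $c<N$, then $c<r$ and $\min(n,r+N-1-2c)\ge\eta n$. Let $\Omega_i$ be the set of $\xi\in[0,1)$ such that the fractional parts of $\xi,q\xi,\dots,q^i\xi$ are all at least $\eta$. After rescaling by $1/n$, Theorem~\ref{thm:main} gives $K_q(n,r)\le n\mu(\Omega_J)$.

The set $\Omega_i$ meets each cell $[cq^{-i},(c+1)q^{-i})$ in a final segment, of relative length $w\le1-\eta$. Give the cell the weight $w+\eta$ if $w>0$, and the weight $0$ otherwise. The single cell of level $0$ has weight at most $1$.

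Consider the $q$ subcells of a cell with $w>0$. Exactly $\lfloor qw\rfloor$ of them lie in $\Omega_i$, and each of these has weight at most $1$. At most one more meets $\Omega_i$, and its weight is at most $qw-\lfloor qw\rfloor+\eta$. Since $w+\eta\le1$, the total is at most
\[
qw+\eta=q(w+\eta)-(q-1)\eta\le\bigl(q-(q-1)\eta\bigr)(w+\eta).
\]
Hence the total weight at level $J$ is at most $(q-(q-1)\eta)^J$. It is at least $q^J\mu(\Omega_J)$, and the claim follows.
\end{IEEEproof}

\begin{theorem}\label{thm:rate}
Fix $q$ and $0<R<1$. Let $r_R(n)$ be the largest order of a $q$-ary alternant code of length $n$ and dimension at least $Rn$. As $n\to\infty$,
\[
r_R(n)\le\left(\frac{q}{q-1}+o(1)\right)\frac{n\ln(1/R)}{\log_qn},
\]
and equality holds when $n$ runs through the powers of $q$.
\end{theorem}
\begin{IEEEproof}
For the upper bound, we may assume that $r=r_R(n)\ge n/\ln^2n$. Let $q^J$ be the largest power of $q$ not exceeding $n/\ln^3n$. Then $J=(1+o(1))\log_qn$, and $\eta=(1+o(1))r/n$ in Lemma~\ref{lem:decay}. That lemma gives $\ln(1/R)\ge(1-1/q)\eta J$, which is the stated bound.

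For $q=2$, the matching lower bound is due to Berlekamp \cite{berl72}. We include a short proof for all $q$. Let $n=q^m$, fix $0<\varepsilon<1$, and take
\[
r=\left\lfloor(1-\varepsilon)\frac{q}{q-1}\cdot\frac{n\ln(1/R)}{m}\right\rfloor .
\]
Let $U=\{0,1,\dots,r-1\}$, and let $\sigma$ be the permutation $a\mapsto a^{(q)}$. Every multiple of $q$ in $U$ lies in $\sigma(U)$, so $\#(U\setminus\sigma(U))\le t$. The union of at most $g$ consecutive cyclic shifts of $U$ therefore has at most $r+gt$ elements.

Put $g=\lceil\sqrt m\,\rceil$, and divide the $m$ shifts into $\lceil m/g\rceil$ groups of at most $g$ consecutive ones. For a uniformly random word, the event that all shifts in one group are at least $r$ has probability at least $1-(r+gt)/n$. This event is preserved when any digit is increased. By the Harris-FKG inequality \cite{fkg}, increasing events in independent variables hold simultaneously with probability at least the product of their probabilities. Since $gt=o(n)$ and $r=o(gt)$, we obtain
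\[
\frac{B_q(m,r)}{n}\ge\left(1-\frac{r+gt}{n}\right)^{\lceil m/g\rceil}=e^{-(1+o(1))mt/n}=R^{\,1-\varepsilon+o(1)} .
\]
This exceeds $R$ for large $m$, and $\varepsilon$ is arbitrary.
\end{IEEEproof}

\section{Separable Goppa Codes}\label{sec:goppa}

A binary Goppa code whose Goppa polynomial is separable of degree $t$ is an alternant code of order $r=2t$ \cite[Ch.~12]{ms}. This is the form in which it is decoded in \cite{tang}. By Theorem~\ref{thm:rate}, such a code of rate at least a fixed $R$ satisfies
\[
t\le(1+o(1))\,\frac{n\ln(1/R)}{\log_2n},
\]
whatever the field, the support, and the Goppa polynomial are.

The bounds are also useful at practical lengths. Table~\ref{tab:goppa} compares them with the sphere-packing bound for radius $r/2$.

\begin{table}[h]
\caption{Dimension of binary alternant codes of length $n$ and order $r$.}
\label{tab:goppa}
\centering
\begin{tabular}{|c|c|c|c|c|}
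\hline
$n$ & $r$ & Goppa code & Proposed upper bound & Sphere-packing bound\\
\hline
55 & 18 & 16 & 16 & 22\\
\hline
3488 & 128 & $\ge 2720$ & 2900 & 3031\\
\hline
8192 & 256 & $\ge 6528$ & 6744 & 7245\\
\hline
\end{tabular}
\end{table}

The first row concerns the $[55,16,19]$ Goppa code of \cite{loeloeian,bezzateev}, which can be defined by the polynomial $x^9+1$ over $GF(64)$. The union of the intervals \eqref{eq:I} with $N\le32$ has ten components. From left to right, their lengths in units of $1/32$ are
\[
596,\ 27,\ 78,\ 38,\ 19,\ 280,\ 22,\ 124,\ 44,\ 6 .
\]
The total is $1234/32>38$. Hence Theorem~\ref{thm:main} gives $K_2(55,18)=16$, and this code has the largest possible dimension for its length and order.

The other two rows are the McEliece parameters considered in \cite{tang}. By \eqref{eq:bchdim}, $B_2(13,256)=6553$, the number of words of length $13$ without five cyclically consecutive zeros. Theorem~\ref{thm:add} gives $K_2(8192,256)<6553+192$. In the same way, $B_2(11,128)=1365$ and $K_2(2048,128)<1365+96$. By \eqref{eq:short}, the redundancy at length $3488$ is then at least $588$.

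\section{Conclusion}\label{sec:conc}

We have bounded the dimension of an alternant code in terms of its length, its designed distance, and its alphabet alone. At the lengths $q^m$, no choice of extension field, support, and multipliers improves on the extended BCH code by $3r/4$ information symbols or more. The bound gives the exact leading term of the least redundancy for $2\le r=o(n/\log n)$ at all lengths, and of the largest designed distance for a fixed rate at the lengths $q^m$. These results concern the designed distance. They do not restrict the true minimum distance or decoders that go beyond the designed radius.

Three issues remain open. The first is the exact value of $K_q(q^m,r)-B_q(m,r)$ for general $r$. The second is whether the bound of Theorem~\ref{thm:rate} is attained at lengths far from the powers of $q$. The third is whether the layers have an analogue for subfield subcodes of algebraic geometry codes of positive genus.

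\begin{thebibliography}{99}

\bibitem{helgert} H. J. Helgert, ``Alternant codes,'' \emph{Inf. Control}, vol.~26, 1974.

\bibitem{delsarte} P. Delsarte, ``On subfield subcodes of modified Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.

\bibitem{tang} N. Tang, Y. S. Han, D. Pei, and C. Chen, ``A fast decoding algorithm for generalized Reed-Solomon codes and alternant codes,'' arXiv:2502.02356, 2025.

\bibitem{mann} H. B. Mann, ``On the number of information symbols in Bose-Chaudhuri codes,'' \emph{Inf. Control}, vol.~5, 1962.

\bibitem{berl67} E. R. Berlekamp, ``The enumeration of information symbols in BCH codes,'' \emph{Bell Syst. Tech. J.}, vol.~46, 1967.

\bibitem{linweldon} S. Lin and E. J. Weldon, Jr., ``Long BCH codes are bad,'' \emph{Inf. Control}, vol.~11, 1967.

\bibitem{berl72} E. R. Berlekamp, ``Long primitive binary BCH codes have distance $d\sim 2n\ln R^{-1}/\log n\cdots$,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.

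\bibitem{sugiyama} Y. Sugiyama, M. Kasahara, S. Hirasawa, and T. Namekawa, ``Further results on Goppa codes and their applications to constructing efficient binary codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.

\bibitem{stichtenoth} H. Stichtenoth, ``On the dimension of subfield subcodes,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, 1990.

\bibitem{veron} P. V\'eron, ``Goppa codes and trace operator,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{bezzateev} S. Bezzateev and N. Shekhunova, ``Chain of separable binary Goppa codes and their minimal distance,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{cot} A. Couvreur, A. Otmani, and J.-P. Tillich, ``New identities relating wild Goppa codes,'' \emph{Finite Fields Appl.}, vol.~29, 2014.

\bibitem{vlugt} M. van der Vlugt, ``The true dimension of certain binary Goppa codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, 1990.

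\bibitem{ms} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}. Amsterdam: North-Holland, 1977.

\bibitem{chen} Y. Chen, H. Chen, C. Ding, and H. Lao, ``On the minimum distances of some families of Goppa codes and BCH codes,'' arXiv:2604.25354, 2026.

\bibitem{jrxy} K. Joshi, S. Ramanan, E. Z. Xia, and J.-K. Yu, ``On vector bundles destabilized by Frobenius pull-back,'' \emph{Compos. Math.}, vol.~142, 2006.

\bibitem{bombieri} E. Bombieri, ``Counting points on curves over finite fields (d'apr\`es S. A. Stepanov),'' \emph{S\'eminaire Bourbaki}, exp.~430, 1972/73.

\bibitem{araki} K. Araki and I. Fujita, ``Generalized syndrome polynomials for decoding Reed-Solomon codes,'' \emph{IEICE Trans. Fundamentals}, vol.~E75-A, 1992.

\bibitem{fkg} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, ``Correlation inequalities on some partially ordered sets,'' \emph{Commun. Math. Phys.}, vol.~22, 1971.

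\bibitem{loeloeian} M. Loeloeian and J. Conan, ``A $[55,16,19]$ binary Goppa code,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, 1984.

\end{thebibliography}

\end{document}
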